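# SOLVING CHANGING LINEAR SYSTEMS BY PROJECTED SECANT UPDATES: Θ(log n) AMORTIZED EVALUATIONS PER RANK-ONE CHANGE

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sequence of nonsingular systems of $n$ linear equations that are available only through function values. Each differs from its predecessor by an unknown change of low rank. In exact arithmetic, the sequential secant method with a simple rule for discarding points solves them all with $n+2$ evaluations plus an amortized $r\log_2(n/r)+6r$ for each change of rank $r$. It needs no restarts and no knowledge of the changes. For every pattern of ranks with sum at least $n$, we prove that this is optimal in the worst case up to a constant factor, among all deterministic or randomized methods. For rank-one changes, the best long-run average lies between $\frac12\log_2n-2$ and $\log_2n+6$. We also give a variant that tolerates sufficiently small evaluation errors, and an application to piecewise linear equations with a regular solution path.

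## CONTENTS

1. Introduction
2. The New Method
3. Behavior on Changing Linear Problems
4. A Lower Bound for All Methods
5. Behavior with Inexact Function Values
6. Behavior on Piecewise Linear Problems
7. Summary and Conclusions
8. References

## 1. Introduction

We study the problem

$$\begin{aligned}&\text{given } F_t(x)=A_tx+b_t,\quad A_t\in\mathbb R^{n\times n}\text{ nonsingular},\quad t=0,\dots,N,\\&\text{find the zero of each }F_t\text{ in turn},\end{aligned}\tag{1.1}$$

when only values of $F_t$ can be obtained, and $F_{t+1}$ becomes available only after $F_t$ has been solved. We write

$$M_t=[A_t\ \ b_t],\qquad r_t=\operatorname{rank}(M_t-M_{t-1})\ge1.\tag{1.2}$$

Small ranks arise whenever a few elements of a large model switch state. For example, the affine pieces of a continuous piecewise linear function differ by rank one across a common facet [Fujisawa & Kuh, 1972].

The method of Broyden [1965] may need $2n$ steps on one linear system [Gay, 1979]. Gay and Schnabel [1977] reduced this to $n+1$ by projecting each update so that it preserves earlier secant equations. They then asked whether old information remains useful when the iteration enters a new linear region. Their Theorem 3.2 shows that, barring singular updates, $m+2$ steps suffice if the starting matrix is in error by rank $m$. As they point out, this does not cover later restarts.

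The difficulty with repeated changes is that solving a system does not repair the Jacobian approximation. To identify a change $uv^T$, one must evaluate in $n$ independent directions to learn $v$. The errors therefore accumulate. Combining the theorem above with a new difference Jacobian after every $\sqrt n$ changes gives $O(\sqrt n)$ evaluations per rank-one change. We know of no better published bound for general sequences.

Krylov recycling addresses similar sequences [Parks et al., 2006], but we know of no such bound for it either. The lower bound of $n$ products due to Dereziński, Epperly, and Meyer [2026] concerns a single system and says nothing about the cost per change.

The absence of transposes is essential; see Halikias, Hochstenbach, and Townsend [2026] for other problems where it matters. Suppose $B$ approximates $M_t$, $Bp=0$, and $f=M_tp\ne0$. One transposed product would give the update $B+ff^T(M_t-B)/f^Tf$, which lowers the rank of the error by one. The amortized cost per rank-one change would then be constant.

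In this paper we determine the cost without transposes. Let

$$R=\sum_{t=1}^Nr_t,\qquad H=\sum_{t=1}^Nr_t\log_2\frac n{r_t}.\tag{1.3}$$

We show that a projected secant method solves every problem (1.1), in exact arithmetic, with at most

$$n+2+H+6R\tag{1.4}$$

evaluations. Conversely, for any prescribed ranks with $R\ge n$, every method almost surely needs at least

$$\max\{R,\ H/2-2R\}\tag{1.5}$$

evaluations when the changes have Gaussian factors.

Both proofs charge evaluations to the nodes of a binary tree built over time. We take this device from the lower bounds for data structures of Wilber [1989] and Pătraşcu and Demaine [2006]. Our trees are formed by weight bisection, as in Mehlhorn [1975].

In Section 2 we state the method as Algorithm I and derive its basic properties. We prove (1.4) in Section 3 and (1.5) in Section 4. Section 5 gives Algorithm II, which allows inexact function values. Section 6 treats piecewise linear equations, and Section 7 summarizes the results.

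Throughout, $\lg$ means $\log_2$, and $\|\cdot\|$ and $\|\cdot\|_F$ are the $\ell_2$ and Frobenius norms. *Round $t$* is the period in which $F_t$ is evaluated. We identify a point $x$ with $p=(x,1)\in\mathbb R^{n+1}$, so that $F_t(x)=M_tp$. We let $U_t$ be the column space of $M_t-M_{t-1}$, and put

$$U(a,c]=U_{a+1}+\dots+U_c,\qquad r(a,c]=r_{a+1}+\dots+r_c.$$

We will often use the fact that

$$(M_s-M_{s'})z\in U(a,c]\quad\text{for all } z\in\mathbb R^{n+1}\text{ and } a\le s,s'\le c.\tag{1.6}$$

## 2. The New Method

The method keeps $n+1$ points together with the function values observed there. Most of these values are out of date, but none is ever corrected. Each iteration uses the shortest run of recent values from which a zero can be predicted.

**Algorithm I**

Let a list $(x^0,f^0),\dots,(x^n,f^n)$ be given, oldest first, with the $x^i$ affinely independent and the $f^i\in\mathbb R^n$ arbitrary. Repeat the following steps.

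> Let $j$ be the largest index for which $f^j,\dots,f^n$ are linearly dependent, and choose $\alpha\ne0$ with
> $$\textstyle\sum_{i=j}^n\alpha_if^i=0.\tag{2.1a}$$
> If $\sum\alpha_i\ne0$, scale $\alpha$ so that $\sum\alpha_i=1$ and set $\beta=0$. Otherwise set $\beta=1$. Put
> $$\textstyle x=\sum_{i=j}^n\alpha_ix^i+\beta x^n.\tag{2.1b}$$
> Evaluate the current function at $x$, obtaining $f$.
>
> Delete pair $j$, append $(x,f)$, and renumber the list.

To connect this with familiar methods, define $B$ by $B(x^i-x^n)=f^i-f^n$ for all $i$. If $B$ is nonsingular, then (2.1b) is the quasi-Newton step $x=x^n-B^{-1}f^n$. If $j<n$, the next matrix is

$$B_+=B+\frac{(y-Bs)\hat s^T}{\hat s^Ts},\qquad s=x-x^n,\quad y=f-f^n,\tag{2.2}$$

where $\hat s$ is the projection of $s$ orthogonal to the vectors $x^i-x^n$, $i\ne j,n$. This is a projected update in the sense of Gay and Schnabel, who suggested a related version without restarts at the end of their Section 4.

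When $j=0$, the iteration is the sequential secant method of Wolfe [1959] and Barnes [1965]. Algorithm I adds a rule for degenerate positions: discard the oldest point that takes part in the step. Earlier rules, such as that of Gragg and Stewart [1976], were designed for numerical stability. On problem (1.1) it is the degenerate positions that produce the savings.

The *date* of a pair is the round in which it was computed. Initial pairs have date $-1$. For each iteration, let $\tau$ be its round and $\rho\le\tau$ the date of the pair it deletes.

**Lemma 2.1** Algorithm I is well defined, and its points remain affinely independent. At each iteration:

(a) $f^j$ is in the span of $f^{j+1},\dots,f^n$;

(b) if $\rho\ge0$, then $f-\beta f^n\in U(\rho,\tau]$;

(c) if $\rho=\tau$, then $f=0$.

**Proof:** Any $n+1$ vectors in $\mathbb R^n$ are dependent, so $j$ exists. Its maximality gives $\alpha_j\neq0$, and hence (a).

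In homogeneous form the new point is $p=\sum\alpha_ip^i+\beta p^n$. If $\beta=1$, then $\sum\alpha_i=0$, which forces $j<n$. In either case the coefficient of $p^j$ is nonzero, so the exchange preserves independence.

By (2.1a),

$$f-\beta f^n=\sum_{i=j}^n\alpha_i(M_\tau p^i-f^i)+\beta(M_\tau p^n-f^n).$$

All pairs in this formula have dates between $\rho$ and $\tau$, so (b) follows from (1.6).

If $\rho=\tau$, then $M_\tau$ annihilates the nonzero vector $\sum\alpha_ip^i$. Since $A_\tau$ is nonsingular, the last component $\sum\alpha_i$ of this vector is nonzero. Thus $\beta=0$, and (b) gives $f=0$. ∎

## 3. Behavior on Changing Linear Problems

We say that an iteration *crosses* $i$ if $\rho<i\le\tau$. By Lemma 2.1(c), every iteration with $f\ne0$ crosses some $i\geq0$. Lemma 3.1 limits the number of iterations that cross a given $i$ and stay within a given interval. Theorem 3.2 adds these limits over a tree. The tree appears only in the analysis.

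**Lemma 3.1** Let $0\le i\le N$. At most $n+1$ iterations cross $i$. Moreover, if $0\le a<i\le c\le N$, then at most $r(a,c]+2$ iterations satisfy

$$a\le\rho<i\le\tau\le c.\tag{3.1}$$

**Proof:** Consider only iterations in rounds $i$ and later. Call a pair in the list *recent* if its date is at least $i$. A crossing iteration increases the number of recent pairs by one, and any other iteration leaves it unchanged. This proves the first assertion.

Let $S$ be the span of the function values of the recent pairs. By Lemma 2.1(a), $S$ never shrinks. At the start of a crossing iteration these values are linearly independent, because $j$ is maximal and pair $j$ is not recent. Hence $\dim S=k-1$ at the start of the $k$th crossing iteration. Between the starts of two consecutive crossing iterations, therefore, some iteration enlarges $S$.

Take the iterations that satisfy (3.1). Set aside the last of them, and also the first iteration that crosses $i$, if it is among them. To each remaining one, assign the iteration that enlarges $S$ between its start and the start of the next crossing iteration.

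The assigned iteration is either the given one or a noncrossing iteration. In the second case it has $\rho\geq i$ and precedes the last iteration satisfying (3.1). In both cases it has $\rho\ge a$ and $\tau\le c$, so its vector

$$g=f-\beta f^n$$

lies in $U(a,c]$ by Lemma 2.1(b).

The assigned iteration is not the first one in rounds $i$ and later, since that one crosses $i$. Its $f^n$ is therefore recent and lies in $S$. It follows that $g$ is outside $S$ before the iteration and inside $S$ afterwards. Since $S$ never shrinks, the vectors $g$ so obtained are linearly independent. There are at most $\dim U(a,c]\le r(a,c]$ of them. ∎

**Theorem 3.2** Apply Algorithm I in exact arithmetic to the functions in (1.1), from any admissible initial list. The function may change between any two iterations, and the algorithm need not be told. Then at most $n+1+H+5R$ iterations have $f\ne0$.

In particular, if each round ends as soon as a zero has been evaluated, all $N+1$ systems are solved with at most $n+2+H+6R$ evaluations.

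**Proof:** Mark the index $0$, and mark each $i\geq1$ for which

$$\lfloor r(0,i]/n\rfloor>\lfloor r(0,i-1]/n\rfloor.$$

At most $1+R/n$ indices are marked. By Lemma 3.1, at most $(n+1)(1+R/n)\le n+1+2R$ iterations cross a marked index.

The unmarked indices form intervals $(a,c]$ with $r(a,c]<n$. Make each such interval the root of a binary tree, as follows. At a nonempty node $(a,c]$, choose an index $i\in(a,c]$ for which both $r(a,i-1]$ and $r(i,c]$ are at most $\frac12r(a,c]$. The children are $(a,i-1]$ and $(i,c]$.

There are at most $N$ nonempty nodes. A node of depth $d$ has total rank below $n2^{-d}$, so an index $t$ belongs to at most $1+\lg(n/r_t)$ nodes.

Consider an iteration with $\rho<\tau$ that crosses no marked index. Its interval $(\rho,\tau]$ lies in one of the roots. Descend through the nodes containing this interval until the chosen index $i$ belongs to it. At that node the iteration satisfies (3.1). By Lemma 3.1, the number of such iterations is at most

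$$\sum_{\text{nodes}}\bigl(r(a,c]+2\bigr)\le\sum_{t=1}^Nr_t\Bigl(1+\lg\frac n{r_t}\Bigr)+2N=H+R+2N.$$

Since $N\le R$, the first assertion follows. For the second, add the $N+1$ evaluations at the zeros. ∎

## 4. A Lower Bound for All Methods

In this section we show that the logarithm in Theorem 3.2 cannot be avoided. The main step is Lemma 4.3: the vectors queried in two adjacent periods must span spaces with a large intersection. Lemma 4.4 adds these intersections over all time scales, and Theorem 4.5 gives the result.

Fix $M_0$ with $A_0$ nonsingular, and fix ranks $1\le r_t\le n$. Let

$$M_t=M_{t-1}+G_tV_t^T,\qquad G_t\in\mathbb R^{n\times r_t},\quad V_t\in\mathbb R^{(n+1)\times r_t},\tag{4.1}$$

where all entries of all $G_t$ and $V_t$ are independent standard normal variables. With probability one, every $A_t$ is nonsingular, (1.2) holds, and $\dim U(a,c]=r(a,c]$ whenever $r(a,c]\le n$.

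A *method* is any measurable rule, possibly randomized, for choosing evaluation points and reporting zeros. It knows $M_0$ and the ranks, and its storage and arithmetic are unrestricted.

We give the method some extra power. It is shown $G_t$ at the start of round $t$. It may query any $p\in\mathbb R^{n+1}$, and it receives $V_s^Tp$ for every $s\le t$. These data determine $M_tp$. We also append to each round a query at the reported zero. These $N$ additional queries will be subtracted at the end. We consider runs in which all reported zeros are correct.

Let $Y[a,c]$ be the span of all queries in rounds $a,\dots,c$. At any given moment, let $Y_i$ be the span of the queries made so far in rounds $i$ and later. Define

$$P(a,c]=\{z:\ M_sz\in U(a,c]\}.$$

By (1.6), this space is the same for all $s$ with $a\le s\le c$. In particular $P(t,t]=\ker M_t$. Because each $M_s$ is onto,

$$P(a,s]+P(s,c]=P(a,c],\qquad \dim P(a,c]=r(a,c]+1\ \text{ if } r(a,c]\le n.\tag{4.2}$$

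**Lemma 4.1** With probability one, the following statements hold throughout the run.

(a) Let $1\le j\le i\le t$, and let $p$ be a query in round $t$. If, just before this query, $p\notin Y_j$ and $p\in Y_i+P(j,t]$, then

$$U_j\subset M_jY_i+U(j,t].\tag{4.3}$$

(b) If $j<i<t$ and $\dim Y[i,t-1]+r(j,t]\le n$, then

$$Y[i,t-1]\cap P(j,t]=Y[i,t-1]\cap P(j,t-1].$$

**Proof:** We use the usual conditioning argument for Gaussian matrices; compare Braverman et al. [2020]. Condition on the method's random choices and on everything it has been shown. By induction on the queries, the matrices $V_j$ remain independent, and $V_j^T$ is known on $Y_j$ and standard normal on the orthogonal complement of $Y_j$.

For (a), condition also on $V_1,\dots,V_{j-1}$. Then $M_{j-1}p$ is fixed. So is the subspace $S=M_jY_i+U(j,t]$, since $Y_i\subset Y_j$. If $p\notin Y_j$, then $V_j^Tp$ has a density on $\mathbb R^{r_j}$. The relation $p\in Y_i+P(j,t]$ says that

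$$M_{j-1}p+G_jV_j^Tp\in S.$$

Unless $U_j\subset S$, this confines $V_j^Tp$ to a proper affine subspace, which has probability zero.

For (b), note that $G_t$ is independent of the subspace $M_jY[i,t-1]+U(j,t-1]$, whose dimension is at most $n-r_t$. Hence $U_t$ almost surely meets this subspace only in zero. If $z\in Y[i,t-1]$ and $M_jz\in U(j,t-1]+U_t$, then the component in $U_t$ must vanish.

There are only countably many queries and indices, so both statements hold simultaneously. ∎

From now on we assume that all these almost sure statements hold.

**Lemma 4.2** For $1\le a\le c\le N$, we have $P(a-1,c]\subset Y[a,c]$.

**Proof:** By (4.2) it suffices to treat $a=c=t$. Round $t$ ends with a query in $\ker M_t$. Let $p$ be the first query of the round after which $\ker M_t\subset Y_t$. Just before it, $p\notin Y_t$ and $p\in Y_t+\ker M_t$. Lemma 4.1(a), with $j=i=t$, gives $U_t\subset M_tY_t$. Therefore

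$$P(t-1,t]\subset Y_t+\ker M_t\subset Y[t,t].\qquad∎$$

**Lemma 4.3** Let $1\le a<i\le c\le N$, and suppose that $\dim Y[i,c]+r(a-1,c]\le n$. Then

$$\dim\bigl(Y[a,i-1]\cap Y[i,c]\bigr)\ge1+\min\{r(a-1,i-1],\ r(i-1,c]\}.\tag{4.4}$$

**Proof:** Suppose first that

$$U_j\subset M_jY[i,c]+U(j,c]\tag{4.5}$$

for every $j$ with $a\le j<i$. Then $P(j-1,c]\subset Y[i,c]+P(j,c]$ for these $j$. Lemma 4.2 gives $P(i-1,c]\subset Y[i,c]$, and downward induction on $j$ gives $P(a-1,c]\subset Y[i,c]$. By Lemma 4.2 again, the intersection in (4.4) contains $P(a-1,i-1]$. This space has dimension $1+r(a-1,i-1]$.

Now suppose that (4.5) fails for some such $j$. Then (4.3) fails for this $j$ throughout rounds $i,\dots,c$. During these rounds, follow the number

$$h=\dim\bigl(Y_i\cap P(j,t]\bigr),$$

where $t$ is the current round. It starts at zero. By Lemma 4.2, it ends at a value of at least $1+r(i-1,c]$. By Lemma 4.1(b), it does not change when a new round begins. Each query increases it by at most one.

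A query $p$ that increases $h$ satisfies $p\notin Y_i$ and $p\in Y_i+P(j,t]$. Since (4.3) fails, Lemma 4.1(a) gives

$$p\in Y_j\subset Y[a,i-1]+Y_i.$$

Thus $p$ enlarges $Y_i$ without enlarging $Y[a,i-1]+Y_i$. It therefore increases $\dim(Y[a,i-1]\cap Y_i)$ by one. This happens at least $1+r(i-1,c]$ times. ∎

**Lemma 4.4** Consider $L$ consecutive rounds among $1,\dots,N$ whose ranks have sum $W\le n/4$. The number of queries in these rounds is at least

$$L+\tfrac12\sum r_t\lg(W/r_t),\tag{4.6}$$

where the sum runs over the $L$ rounds.

**Proof:** Build a binary tree whose leaves are the rounds. The *weight* $W_v$ of a node $v$ is the sum of its ranks. Split each internal node into two adjacent intervals whose weights $W_v'$ and $W_v''$ are as nearly equal as possible.

The difference $|W_v'-W_v''|$ is at most the rank of the round adjacent to the split on the heavier side. Otherwise, moving that round across would improve the split. Each round is adjacent to at most two splits, so

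$$\sum_v|W_v'-W_v''|\le2W.$$

If leaf $t$ has depth $d_t$, then $\sum2^{-d_t}=1$. Concavity of the logarithm gives $\sum_vW_v=\sum r_td_t\ge\sum r_t\lg(W/r_t)$, where $v$ runs over internal nodes. Consequently

$$\sum_v\min\{W_v',W_v''\}\ge\tfrac12\sum r_t\lg(W/r_t)-W.\tag{4.7}$$

For a node $v$, write $Y(v)$ for the span of its queries. For an internal node, let $I_v$ be the dimension of the intersection of the spaces of its two children. Applying the dimension formula at each internal node gives

$$\text{number of queries}\ \ge\ \sum_t\dim Y[t,t]=\dim Y(\text{root})+\sum_vI_v.\tag{4.8}$$

Call $v$ *large* if $\dim Y(v)>n-W$. If the right child of $v$ is not large, Lemma 4.3 gives

$$I_v\ge1+\min\{W_v',W_v''\}.\tag{4.9}$$

If both children are large, then $I_v\ge2(n-W+1)-(n+1)\ge W+1$, and (4.9) holds again.

Call the remaining nodes *exceptional*. Each has a large right child and a left child that is not large. These left children are pairwise disjoint, because a node containing a large node is itself large. The shortfall in (4.9) at an exceptional node is at most twice the weight of its left child. The total shortfall is therefore at most $2W$.

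If there is no exceptional node, then $\dim Y(\text{root})\ge W+1$ by Lemma 4.2. If there is one, the root is large and $\dim Y(\text{root})\ge3W+1$. In both cases (4.8) is at least

$$W+1+\sum_v\bigl(1+\min\{W_v',W_v''\}\bigr).$$

There are $L-1$ internal nodes, so (4.7) gives (4.6). ∎

**Theorem 4.5** Let $1\le r_t\le n$ and $R\ge n$, and let the changes be given by (4.1). For every method the following holds with probability one: if it reports the exact zeros of $F_1,\dots,F_N$, then it uses at least $\max\{R,\ H/2-2R\}$ evaluations.

**Proof:** By Lemma 4.2, round $t$ contains at least $r_t+1$ queries. Removing the appended queries leaves at least $R$.

Next, divide the rounds greedily into maximal consecutive blocks of weight at most $n/4$. A round with $r_t>n/4$ forms a block by itself. Any two consecutive blocks have total weight above $n/4$, so the number $m$ of blocks satisfies

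$$m\le8R/n+1\le9R/n.$$

Bound (4.6) holds in every block, trivially so in a block of one round. Let $W_1,\dots,W_m$ be the weights of the blocks. After removing the appended queries and using concavity once more, we are left with at least

$$\frac12\Bigl(H-\sum_{k=1}^mW_k\lg\frac n{W_k}\Bigr)\ge\frac12\Bigl(H-R\lg\frac{nm}R\Bigr)\ge\frac H2-\frac{\lg9}2R\ge\frac H2-2R$$

evaluations. ∎

For $R\ge n$, bound (1.4) is at most 13 times bound (1.5), plus 2. The ratio of the bounds tends to 2 as $H/R\to\infty$.

The lower bound does not depend on changing $b_t$. Suppose that $b\neq0$ is fixed and known, and that only $A_t$ receives Gaussian changes. Projecting the equations orthogonally to $b$ leaves the problem of finding a null vector of an $(n-1)\times n$ matrix. The remaining equation can be simulated from the answers $V_s^Tp$ and the independent vectors $b^TG_s$. Theorem 4.5 therefore holds with $n-1$ in place of $n$.

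## 5. Behavior with Inexact Function Values

Algorithm I makes exact decisions about linear dependence. We now show that a polylogarithmic cost survives small errors in the function values. These may come from rounding, from differencing, or from a small full-rank perturbation of the matrices.

Assume that

$$\|M_t\|\le1,\qquad\|A_t^{-1}\|\le\kappa,\qquad r_t\le r\le n,\tag{5.1}$$

and that $F_t(x)$ can be evaluated for $\|x\|\le1$ with error at most $\eta$. For a unit vector $q=(q',q_0)$, we have

$$M_tq=F_t(q')-(1-q_0)F_t(0).$$

Two evaluations thus give a *product* $M_tq$ with error at most $3\eta$. For a tolerance $0<\varepsilon\le1$, put

$$\Lambda=\lceil\lg(2n/r)\rceil,\qquad\gamma=160n^2\kappa/\varepsilon,\qquad\theta_\ell=\gamma^{-2\ell-2}.$$

Algorithm II keeps a matrix $B\in\mathbb R^{n\times(n+1)}$ and nested subspaces $Z_0\subset\dots\subset Z_\Lambda=\mathbb R^{n+1}$. Level $\ell$ is restarted every $2^\ell$ rounds, a schedule suggested by the logarithmic method of Bentley and Saxe [1980]. Unlike Algorithm I, it must know $r$, $\kappa$, and when rounds begin.

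**Algorithm II**

For $t=0,1,\dots,N$:

> If $2^\Lambda$ divides $t$, recompute $B$ from products with the $n+1$ coordinate vectors.
>
> Set $Z_\ell=\{0\}$ for each $\ell<\Lambda$ such that $2^\ell$ divides $t$.
>
> Repeat the following steps.
>
> 1. Find the least $\ell$ for which some unit vector $p\in Z_\ell$ satisfies $\|Bp\|\le\theta_\ell$.
> 2. If $\ell=0$, write $p=(p',p_0)$, report $x=p'/p_0$, and end the round.
> 3. Otherwise let $q$ be the normalized projection of $p$ orthogonal to $Z_{\ell-1}$. Obtain the product $y\approx M_tq$, replace $B$ by $B+(y-Bq)q^T$, and adjoin $q$ to $Z_{\ell-1}$.

**Theorem 5.1** Assume (5.1) and $\eta\le\gamma^{-2\Lambda-3}$. Then Algorithm II, with its internal operations performed exactly, reports in every round a point with $\|F_t(x)\|\le\varepsilon$. It uses at most $18\Lambda^2(rN+4n)$ evaluations.

**Proof:** Step 1 succeeds because $B$ has a null vector. In step 3, minimality of $\ell$ gives $p\notin Z_{\ell-1}$, so $q$ exists and $Z_{\ell-1}$ grows. Every round therefore ends.

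Call the $2^\ell$ rounds beginning with a restart of level $\ell$ a *window* of that level. Since $2^\Lambda<4n/r$, a window of level $\Lambda$ contains at most $(n+1)2^{\Lambda+1}\le16n^2$ products. The norms of their errors add up to at most $48n^2\eta\le\theta_\Lambda$.

Put $E=M_t-B$. An update with product error $e$ replaces $E$ by $E(I-qq^T)-eq^T$, which increases $\|E\|_F$ by at most $\|e\|$. A change of $M_t$ increases $\|E\|_F$ by at most $2\sqrt r$. Hence

$$\|B\|\le1+2^{\Lambda+1}\sqrt r+\theta_\Lambda\le10n.\tag{5.2}$$

Fix a window of level $\ell$. Let $U$ be the sum of the spaces $U_t$ over its rounds other than the first, and let $\Pi$ be the orthogonal projector onto $U^\perp$. Changes of $M_t$ within the window do not affect $\Pi E$. In any update, either $q$ is orthogonal to $Z_\ell$ and leaves it unchanged, or $q$ is adjoined to $Z_\ell$, or $q$ already belongs to $Z_\ell$. In each case, the Frobenius norm of $\Pi E$ restricted to $Z_\ell$ grows by at most $\|e\|$. That norm is therefore at most $\theta_\Lambda$ throughout the window. Thus a vector $p$ selected at level $\ell$ satisfies

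$$\|\Pi M_tp\|\le2\theta_\ell.\tag{5.3}$$

For $\ell=0$ we have $\Pi=I$. Then (5.1) and (5.3) give $\|p'\|\le\kappa(2\theta_0+|p_0|)$. Since $\|p\|=1$, it follows that $|p_0|\ge1/(4\kappa)$. Hence $\|F_t(x)\|\le8\kappa\theta_0\le\varepsilon$.

Now let $\ell\ge1$. Let $p_1,\dots,p_k$ be the vectors selected at level $\ell$ during one window of level $\ell-1$, so that $k\le n+1$. The space $P=\{z:M_tz\in U\}$ is the same throughout the enclosing window of level $\ell$, and it has dimension $d\le r2^\ell$. By (5.1) and (5.3), each $p_i$ is within $2\kappa\theta_\ell$ of $P$.

Let $\zeta_i$ be the distance from $p_i$ to the span of its predecessors, which is the current $Z_{\ell-1}$. If $\zeta_i\le\frac12$, the projection $w$ of $p_i$ on this span has $\|w\|\ge\frac12$. Minimality of $\ell$ and (5.2) then give

$$\tfrac12\theta_{\ell-1}<\|Bw\|\le\theta_\ell+10n\zeta_i.$$

In all cases, therefore, $\zeta_i\ge\theta_{\ell-1}/(40n)$.

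Suppose $k>d$. The product of the singular values of $[p_1\cdots p_k]$ equals $\prod\zeta_i$. All these singular values are at most $\sqrt k$, and all but $d$ are at most $2\kappa\theta_\ell\sqrt k$. With $\xi=\theta_{\ell-1}/(80n^2)$, we obtain

$$\xi^k\le(2\kappa\theta_\ell)^{k-d}.$$

Since $\xi/(2\kappa\theta_\ell)\ge\gamma$ and $\xi\ge\gamma^{-2\ell-1}$, this implies $k-d\le(2\ell+1)d$. In every case $k\le(2\ell+2)r2^\ell$.

Level $\ell$ thus costs at most $4(\ell+1)r$ products per round on average. Recomputing $B$ costs at most $r$ per round. A window of level $\Lambda$ therefore contains at most

$$2^\Lambda r(2\Lambda^2+6\Lambda+1)\le9\Lambda^2r2^\Lambda$$

products. There are at most $N/2^\Lambda+1$ such windows, and each product costs two evaluations. ∎

Function values correct to $O(\Lambda\log(2n\kappa/\varepsilon))$ digits therefore suffice, and the evaluation bound does not depend on $\kappa$ or $\varepsilon$.

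## 6. Behavior on Piecewise Linear Problems

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and affine on each cell of a polyhedral subdivision. The method of Katzenelson [1965] follows the path on which $F(x)$ is a decreasing multiple of its initial value. If the Jacobian in each cell is found by differences, the cost is $n$ evaluations per cell. We show that a logarithmic number suffices when the cells are unknown but the path is regular.

Let the path start at $z_0$ and visit cells $C_0,\dots,C_K$, with consecutive cells sharing a facet. Suppose that on $C_t$ the function $F$ agrees with an affine $F_t$ having a nonsingular Jacobian and zero $x_t^*$. Put

$$w_t(\mu)=z_t+\mu(x_t^*-z_t),\qquad g_t(\mu)=F(w_t(\mu))-(1-\mu)F(z_t).$$

For $t<K$, the path follows $w_t$ within $C_t$ until it reaches the common facet with $C_{t+1}$ at $z_{t+1}=w_t(\mu_t)$, where $0<\mu_t<1$. It ends at $x_K^*\in C_K$.

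For $0<\delta<1$ and $h>0$, call the path *$(\delta,h)$-regular* if the ball of radius $h$ about $z_0$ lies in $C_0$ and the following conditions hold for each $t<K$.

(i) $w_t(\mu)\in C_{t+1}$ for $\mu_t\le\mu\le\mu_t+3\delta$.

(ii) The ball of radius $h$ about $w_t(\mu)$ lies in $C_{t+1}$ for $\mu_t+\delta\le\mu\le\mu_t+3\delta$.

(iii) $g_t(\mu)\ne0$ for $\mu_t<\mu\le1$.

Condition (iii) says that a segment, once extended beyond its cell, does not rejoin the path.

**Theorem 6.1** Suppose the path from $z_0$ is $(\delta,h)$-regular, with $\delta$ and $h$ known. In exact arithmetic, a zero of $F$ can be found with at most

$$n+4+K\bigl(\lg(n/\delta)+10\bigr)$$

evaluations of $F$.

**Proof:** At stage $t$ we maintain $z_t$, $F(z_t)$, a point $c_t$ whose ball of radius $h$ lies in $C_t$, and $F(c_t)$. Initially $c_0=z_0$, at the cost of one evaluation.

For any $x$, choose $\lambda>0$ with $\lambda\|x-c_t\|\le h$. Then

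$$F_t(x)=F(c_t)+\lambda^{-1}\bigl[F(c_t+\lambda(x-c_t))-F(c_t)\bigr].$$

One evaluation of $F$ thus gives one evaluation of $F_t$. We continue Algorithm I, keeping its list from the preceding stage, until it finds $x_t^*$. We then evaluate $F(x_t^*)=g_t(1)$. By (iii), this vanishes exactly when $t=K$, in which case we stop.

Otherwise $g_t$ vanishes on $[0,\mu_t]$ and nowhere on $(\mu_t,1]$. Bisection with $\lceil\lg(1/\delta)\rceil$ evaluations finds $\mu^-\in(\mu_t-\delta,\mu_t]$. By (i) and (iii), $g_t(\mu)$ is a nonzero vector times $\mu-\mu_t$ on $[\mu_t,\mu_t+3\delta]$. Its values at $\mu^-+2\delta$ and $\mu^-+3\delta$ therefore determine $\mu_t$ exactly.

This gives $z_{t+1}$ and $F(z_{t+1})=(1-\mu_t)F(z_t)$. By (ii), we may take $c_{t+1}=w_t(\mu^-+2\delta)$, where $F$ has already been evaluated.

The difference $F_{t+1}-F_t$ is nonzero and vanishes on a hyperplane, so every change has rank one. By Theorem 3.2, Algorithm I uses at most $n+2+K(\lg n+6)$ evaluations. The other steps use at most $2+K(\lg(1/\delta)+4)$. ∎

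## 7. Summary and Conclusions

We have determined, up to a constant factor, the number of function values needed to solve a changing linear system exactly. For every pattern of ranks with sum at least $n$, the worst-case cost per sequence is of order $\sum r_t\log(2n/r_t)$. The sequential secant method attains this order if it always discards the oldest point used in its step. No method avoids the logarithm, although transposed products would remove it.

Some questions remain. The leading constants in our two bounds differ by a factor of two. The lower bound concerns exact solutions, so we do not know whether the second logarithm in Theorem 5.1 is necessary. We also do not claim that Theorem 6.1 is optimal for piecewise linear equations. Finally, we have counted evaluations only, and we have not tested the algorithms numerically.
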